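# How Much Better Are Sparse Networks? Optimal Pruning Bounds in the Teacher-Student Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse neural networks are routinely observed to beat dense networks with the same number of parameters. We ask how large this advantage can be when both are chosen optimally. The target is a two-layer teacher with $N$ inputs, $M\le N^{1-\gamma}$ hidden nodes and Gaussian weights. To reach relative generalization error (GE) $D$, a dense student of any depth needs $(1-D)MN$ parameters. Edge pruning improves on this, but only by a constant factor. A student with one hidden layer, of any width and with any activations, saves at most a factor of $11$, and the saving vanishes as $D\to0$. With one more hidden layer the saving becomes a factor of order $\log N$. For $M\ge(\ln N)^9$ we find the exact optimum over all architectures with finite-precision weights: with $\beta MN/\ln(MN)$ nonzero weights, the best GE is $1-\Psi(\beta)$ for an explicit concave function $\Psi$. Three hidden layers attain this value. Below a critical budget, the optimal student discards some teacher nodes entirely.

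## 1 Introduction

Pruning lowers the cost of a trained network by deleting nodes, which keeps the network dense, or by deleting edges, which makes it sparse. Experiments consistently favor sparse networks at a fixed parameter count [2, 11]. For large vision and language models, the measured gain at 75% sparsity is a factor of about two [9].

Acharyya et al. [1] studied this comparison in the teacher-student framework. They computed the GE of several pruning rules, found a regime in which random edge pruning beats determinantal node pruning, and conjectured a general advantage of edges over nodes. A comparison of specific rules depends on the rules chosen, and their ranking reverses once reweighting is allowed. The underlying question is therefore what the *best* sparse network achieves against the *best* dense network.

We study this question in the same framework. Our lower bounds allow the student to be any function of the teacher's weights, so they cover pruning, reweighting, retraining and distillation. Our contributions are the following.

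- We show that node pruning with reweighting is optimal among dense networks of every depth, and that edge pruning strictly improves on it at every intermediate budget (Theorems 1 and 2).
- We prove that sparsity gains at most an absolute constant factor with one hidden layer, whatever the width. At vanishing error it gains nothing (Theorem 2).
- We determine the exact trade-off between GE and the number of nonzero weights over finite-precision networks of all widths and depths (Theorems 3 and 4). The optimal sparse student is deeper than its teacher.

## 2 Related Work

**Pruning Methods:** DIVNET [17] selects nodes with a determinantal point process and then reweights them. Its GE in the teacher-student model [25] is computed in [1]. Error guarantees for particular post-training procedures appear in [7, 22]. Ferré et al. [8] separate weight pruning from neuron pruning of an untrained random network, measured by the size of the initial network. Rauchwerger et al. [24] limit the expressivity of networks that are dense in the sense of having uniformly small weights. These works do not bound the best sparse student with a given number of parameters.

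**Theoretical Limits of Compression:** Rate-distortion bounds for models are developed in [10, 13], with achievability for linear models in [10]. Lower bounds on connectivity by counting appear in [3], and the information stored in a pruning mask is the subject of [14].

Extra layers have long been known to save a logarithmic factor in matrix-vector products. The exact versions are due to Lupanov, Nechiporuk and Pippenger [16, 20, 21]; see also [15]. Müller et al. [19] give a lossy greedy version. Our construction combines these ideas with the greedy encoding of sparse regression codes [26]. To our knowledge, the exact optimum in function space over all architectures is new, as is the impossibility of an unbounded saving with one hidden layer.

Our lower bounds borrow the pinning argument of [18, 23] and the clock protocol for AND from [4]. They are also guided by the small cost of sparse set disjointness [12] and the large cost of estimating inner products [5].

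## 3 Preliminaries

**Teacher-Student Setup:** Let $Z\in\mathbb R^{M\times N}$ have columns $z_i$, and let $w_m$ be its $m$-th row divided by $\sqrt N$. The teacher is
$$f(x)=M^{-1/2}\sum_{m=1}^M g(w_m\cdot x).$$
Write $\hat g_j$ for the coefficients of $g$ in the orthonormal Hermite basis. We assume:

- **(A1)** $x\sim\mathcal N(0,I_N)$, and $Z$ has i.i.d. $\mathcal N(0,1)$ entries.
- **(A2)** $N\to\infty$ and $1\le M\le N^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.
- **(A3)** $g$ is Lipschitz and not affine, and it is scaled so that $\sum_{j\ge2}\hat g_j^2=1$.

These assumptions cover sigmoidal and ReLU teachers. Logarithms are natural.

**Generalization Error:** For a student $h$ and a class $\mathcal H$ of students, define
$$\epsilon(h)=\min_{\ell\text{ affine}}\mathbb E_x\big(f(x)-h(x)-\ell(x)\big)^2,\qquad \mathcal E(\mathcal H)=\mathbb E_Z\inf_{h\in\mathcal H}\epsilon(h).$$
Every class is taken to contain $0$, and $\epsilon(0)\to1$. The affine term is a free skip connection. Allowing it only strengthens the lower bounds, and its $N+1$ parameters are negligible in the upper bounds of Theorems 2 and 4.

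**Classes of Students:**

- $\mathrm{Dense}(K)$ consists of all square-integrable functions of $K$ linear forms in $x$. It contains every network whose first layer has $K$ nodes. If that layer is fully connected, it has $KN$ weights.
- $\mathrm{Shallow}(s)$ consists of all sums $\sum_k\varphi_k(u_k\cdot x)$ in which the unit vectors $u_k$ have at most $s$ nonzero entries in total. The width and the functions $\varphi_k$ are arbitrary, subject only to $\|\varphi_k\|_{L^2(\mathcal N(0,1))}\le\exp(N^{\gamma/3})$.
- $\mathrm{Net}_F(s)$ consists of all networks on directed acyclic graphs with at most $s$ edges, in a *format* $F$. The sources are $x_1,\dots,x_N$ and the constant $1$. Every other node has an incoming edge and applies an activation to a weighted sum. A format is a list of $N^{o(1)}$ permitted weight values and activations, chosen independently of $Z$. Weights with $o(\log N)$ bits are an example.

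**Three Functions:** For $\zeta\sim\mathcal N(0,1)$, let
$$\psi(q)=\sum_{j\ge2}\hat g_j^2q^j,\qquad q(c)=\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|>t}\big]\quad\text{where }\mathbb P(|\zeta|>t)=c.$$
Let $\Psi$ be the least concave majorant of $R\mapsto\psi(1-e^{-2R})$ on $[0,\infty)$.

## 4 Optimal GE of Pruned Networks

Table 1 summarizes the results. Full proofs are in the appendix.

**Table 1:** Number of weights needed for GE $D\in(0,1)$, to leading order, when $M\ge(\ln N)^9$.

| Student | Number of weights |
|---|---|
| Dense, any depth | $(1-D)MN$ |
| Sparse, one hidden layer | below $(1-D)MN$, and at least $\max\{\frac{1-D}{11},\,1-e^2D^{1/5}\}\,MN$ |
| Sparse, two hidden layers | $\Theta(MN/\ln N)$ |
| Sparse, any depth | $\Psi^{-1}(1-D)\,MN/\ln(MN)$ |

### 4.1 Optimal Node Pruning

**Theorem 1.** *Assume (A1)–(A3). For $K\le M$,*
$$\mathcal E(\mathrm{Dense}(K))=1-K/M+o(1).$$

**Proof Idea of Theorem 1:** In each Hermite degree $j\ge2$, a $K$-dimensional subspace of inputs explains at most a fraction $K/M$ of the teacher. Keeping $K$ teacher nodes attains this bound. By [1, Theorem 1], this is what DIVNET does to a specialized student.

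### 4.2 Comparing Node and Edge Pruning

**Theorem 2.** *Assume (A1)–(A3), and fix $\alpha\in(0,1)$. Then*
$$\liminf\mathcal E(\mathrm{Shallow}(\alpha MN))\ \ge\ \max\{1-11\alpha,\ e^{-10}(1-\alpha)^5\}.\tag{1}$$
*If also $M\to\infty$, then*
$$\limsup\mathcal E(\mathrm{Shallow}(\alpha MN))\ \le\ 1-\alpha\max_{\alpha\le c\le1}\frac{\psi(q(c))}{c}\ <\ 1-\alpha.\tag{2}$$

**Proof Idea of Theorem 2:** For (2), keep a fraction $\alpha/c$ of the nodes, keep the largest fraction $c$ of the edges of each, and reweight.

Counting students does not give (1), because the position of an edge in a very wide layer can encode order $\log N$ bits. Instead, we view an entry of a Hermite tensor as an inner product between data held at two input coordinates. The student can use only the hidden nodes connected to both coordinates. These shared nodes can be identified while revealing just $O(\alpha M)$ nats about the teacher's weights there, whatever the width. Once they are identified, the student has rank at most $\alpha M$ on average, while the teacher still has $M$ substantial directions.

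**Remark 1.** Conjecture 1 of [1] compares the node and edge versions of one pruning rule. Theorems 1 and 2 answer the form of that question in which both sides are optimized. Edges win, by a bounded factor.

### 4.3 Optimal Sparse Networks of Any Depth

**Theorem 3.** *Assume (A1)–(A3), and fix $\beta>0$. If $\mathcal H$ is a class of functions that does not depend on $Z$ and $\ln|\mathcal H|\le(\beta+o(1))MN$, then*
$$\liminf\mathcal E(\mathcal H)\ge1-\Psi(\beta).$$

**Theorem 4.** *Assume (A1)–(A3) and $M\ge(\ln N)^9$. Fix $\beta>0$ and let $s=\beta MN/\ln(MN)$.*

*(a) For every format $F$, $\ \liminf\mathcal E(\mathrm{Net}_F(s))\ge1-\Psi(\beta)$.*

*(b) For every $\eta>0$ there is a format $F$ of size $(\ln N)^{O(1)}$ with $\limsup\mathcal E(\mathrm{Net}_F(s))\le1-\Psi(\beta)+\eta$. Three hidden layers suffice, and the first two can be linear.*

*(c) Two hidden layers attain the bound in (b) with $\beta MN/\ln N\le 2s$ edges.*

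**Proof Idea of Theorems 3 and 4:** After a negligible amount of extra information is revealed, the posterior mean of the teacher is governed by a single overlap matrix. An eigenvalue $q$ of this matrix costs $-\frac N2\ln(1-q)$ nats and explains at most $\psi(q)/M$ of the teacher. This gives Theorem 3. An edge carries at most $(1+o(1))\ln(MN)$ nats, which gives (a).

For (b), two layers hold random dictionaries. Each edge between them selects one of $(MN)^{1-o(1)}$ rank-one corrections to the weight matrix, and greedy selection makes asymptotically full use of this choice.

**Remark 2.** Since $\psi(q)\le q^2$, the ratio $\psi(1-e^{-2R})/R$ has a maximizer $R^*\in(0,\infty)$, and $\Psi$ is linear on $[0,R^*]$. For $\beta<R^*$ it is therefore optimal to discard a fraction $1-\beta/R^*$ of the teacher's nodes and encode the others at rate $R^*$.

**Remark 3.** The order $MN/\ln N$ is also optimal for networks of bounded depth with real weights of size $N^{O(1)}$ and fixed Lipschitz activations. Rounding to $O(\ln N)$ bits changes such a network by $o(1)$ and leaves $e^{O(s\ln N)}$ networks. Theorem 3 then applies, and $\Psi(\beta)\le2\beta$.

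**Remark 4.** Depth also matters for fixed $M$, the regime of [1]. Quantize the columns $z_i$ with a fine finite codebook and, as in [15], let a first layer sum the inputs that share a codeword. This reaches any fixed positive error with $N+O(1)$ edges. By (1), one hidden layer needs nearly $MN$ edges for small error.

## 5 Numerical Evaluation

For $g(t)\propto\operatorname{erf}(t/\sqrt2)$, the activation underlying the formulas of [1],
$$\psi(q)=\frac{\arcsin(q/2)-q/2}{\pi/6-1/2}.$$
Table 2 evaluates the limiting formulas. We report no simulations.

**Table 2:** Approximate number of weights, divided by $MN$.

| GE | Dense optimum | Magnitude pruning, (2) | Sparse optimum |
|---|---|---|---|
| 0.5 | 0.50 | 0.31 | $0.80/\ln(MN)$ |
| 0.1 | 0.90 | 0.61 | $1.73/\ln(MN)$ |
| 0.01 | 0.99 | 0.82 | $2.89/\ln(MN)$ |

**Key Observations:**

- The largest gain of magnitude pruning over dense networks is about $1.6$, at edge density near $0.42$.
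- The critical rate is $R^*\approx1.0$. Below it, the optimal GE is about $1-0.625\beta$.

## 6 Discussion and Future Work

The value of sparsity in this model depends on depth. With one hidden layer it is worth a bounded factor, however wide the student. With more layers, the positions of the edges can store the teacher at the information-theoretic limit.

Several questions remain open. We have not determined the exact curve for one hidden layer, which lies between (1) and (2). The exact constant in Theorem 4 is proved for finite-precision weights, and Remark 3 gives only the order for real weights. Our construction is asymptotic and is not designed for practical sizes. The regime $M\asymp N$ and correlated inputs will need further ideas.

## Appendix A: GE in Hermite Coordinates

For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\circ$ is the entrywise product. Tensors carry the Euclidean norm. We write $H$ for entropy, $H_b$ for binary entropy and $\mathsf I$ for mutual information.

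Identify the degree-$j$ Hermite component $h_j$ of $h$ isometrically with a symmetric tensor. For a unit vector $u$, the function $\varphi(u\cdot x)$ has components $\hat\varphi_ju^{\otimes j}$. Then
$$\epsilon(h)=\sum_{j\ge2}\|f_j-h_j\|^2.$$
Let $\langle\cdot,\cdot\rangle_*$ be the inner product of the parts of degree at least two. For unit vectors $u,u'$,
$$|\langle\varphi(u\cdot x),\varphi'(u'\cdot x)\rangle_*|\le\|\varphi\|\,\|\varphi'\|\,\langle u,u'\rangle^2.\tag{3}$$

For symmetric $\Sigma$ and $j\ge1$, submultiplicativity of the operator norm under $\circ$ gives
$$\|\Sigma^{\circ j}-I\|_{\rm op}\le(1+\|\Sigma-I\|_{\rm op})^j-1.\tag{4}$$
For $Q\succeq0$ and $j\ge2$, Jensen's inequality gives
$$\sum_{m,n}|Q_{mn}|^j\le\sum_m\big((Q^2)_{mm}\big)^{j/2}\le\operatorname{tr}Q^j.\tag{5}$$

Let $G=ZZ^\top/N$. The singular values of $Z$ lie within $\sqrt M+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [6]. Hence $\mathbb E\|G-I\|_{\rm op}^k\to0$ for every $k\ge1$. Put
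$$T_j=M^{-1/2}\sum_mw_m^{\otimes j}.$$
By (4), $\|T_j\|^2=M^{-1}\mathbf 1^\top G^{\circ j}\mathbf 1\to1$ in $L^1$.

The lengths $|w_m|$ are $1+O(N^{-1/2})$ in every $L^k$ and are independent of the directions. Distinct directions have mean squared overlap $1/N$. Since $g$ is Lipschitz and $M=o(N)$, (3) gives $\epsilon(0)\to1$ in $L^1$ and $\mathbb E\|f_j-\hat g_jT_j\|^2\to0$ for each $j\ge2$.

By separability of $L^2$, in any class we can choose $h$ measurably in $Z$, within $1/N$ of the infimum and with $\epsilon(h)\le\epsilon(0)$. Set $S_j=h_j/\hat g_j$, omitting degrees with $\hat g_j=0$. For every fixed $J$,
$$\mathbb E\,\epsilon(h)\ge\sum_{j=2}^J\hat g_j^2\,\mathbb E\|T_j-S_j\|^2-o(1).\tag{6}$$
All lower bounds use (6) and then let $J\to\infty$. For upper bounds, estimates in probability suffice, because $\inf_h\epsilon(h)\le\epsilon(0)$.

## Appendix B: Properties of the Posterior

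Let $\bar z_i$ be $z_i$ rounded to the grid $N^{-1}\mathbb Z^M$.

**Lemma 1.** *Fix $J$. Let $C,X_1,\dots,X_N$ be discrete functions of $Z$, where $X_i$ determines $i$ and $\bar z_i$. Suppose $H(X_{i_1})=O(MN^{\gamma/3})$ for an independent uniform index $i_1$. Then there is a discrete variable $\Theta$ that determines $C$, satisfies $H(\Theta)\le H(C)+o(MN)$, and has the following property.*

*Let $i_1,\dots,i_J$ be i.i.d. uniform indices independent of $(Z,\Theta)$. Let $\mu$ be the law of $\big(\Theta,(X_{i_t},z_{i_t})_{t\le J}\big)$. Let $\tilde\mu$ be the law under which the $J$ pairs are independent given $\Theta$, with the same conditional marginals. Then the laws of $(\Theta,X_{i_1},\dots,X_{i_J})$ under $\mu$ and $\tilde\mu$ are at total variation distance $o(1)$.*

*Proof.* Let $Y_1,Y_2,\dots$ be the values of $X$ at i.i.d. uniform indices, and let $H_t=H(Y_{t+1}\mid C,Y_1,\dots,Y_t)$. By exchangeability, $H_t$ is nonincreasing. Put $n=\lceil\sqrt{MN}\rceil$, so that $H_0=o(n)$ by (A2).

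Since $\sum_{t<n}(H_t-H_{t+J})\le JH_0$, some $t<n$ satisfies $H_t-H_{t+J}=o(1)$. Take $\Theta=(C,Y_1,\dots,Y_t)$. Then $H(\Theta)\le H(C)+nH_0=H(C)+o(MN)$. The relative entropy between the two laws is
$$JH_t-\sum_{l=0}^{J-1}H_{t+l}\le J(H_t-H_{t+J})=o(1).$$
Pinsker's inequality completes the proof. ∎

We write $(X^t,z^t)$ for the $t$-th pair. Under either law, each $z^t$ is standard Gaussian, and the indices are i.i.d. uniform and independent of $\Theta$. Moreover,
$$\Sigma_0:=\mathbb E[z^1z^{1\top}\mid\Theta]=\mathbb E[G\mid\Theta],\qquad\mathbb E\|\Sigma_0-I\|_{\rm op}^k\to0.\tag{7}$$
Independence of the columns of $Z$ gives
$$N\,\mathsf I(z^1;\Theta)\le\sum_i\mathsf I(z_i;\Theta)\le H(\Theta).\tag{8}$$
For $2\le j\le J$, define
$$\tau=M^{-1/2}\sum_m\prod_{t\le j}z^t_m.$$
Under $\mu$, this is $N^{j/2}$ times a uniformly random entry of $T_j$. By Hölder's inequality, rounding the $z^t$ changes $\tau$ by $O(\sqrt M/N)$ in $L^2$ under either law.

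## Appendix C: Proof of the Theorems

Lemmas 2–5 are stated and proved in Appendix D.

### Proof of Theorem 1

If $h\in\mathrm{Dense}(K)$, then $S_j$ lies in the range of $P^{\otimes j}$ for an orthogonal projection $P$ of rank at most $K$. The matrix $Q=(w_m^\top Pw_n)_{m,n}$ has rank at most $K$ and satisfies $0\preceq Q\preceq G$. By (5),
$$\|P^{\otimes j}T_j\|^2=\frac1M\sum_{m,n}Q_{mn}^j\le\frac KM\|G\|_{\rm op}^j.$$
Now (6) gives the lower bound. Lemma 2 with $u_k=w_k$ and $\rho_k=1$ gives the upper bound. ∎

### Proof of Theorem 2

**The upper bound.** Fix $c\in[\alpha,1]$ and $0<c'<c$. Let $t$ be the threshold defining $q(c')$. For $k\le\lfloor\alpha M/c\rfloor$, put
$$u_{ki}=Z_{ki}\mathbf 1_{|Z_{ki}|>t}\big/\sqrt{Nq(c')}.$$
With probability $1-o(1)$, at most $\alpha MN$ entries are nonzero. The overlaps are averages of $N$ i.i.d. variables, so Lemma 2 applies with $\rho_k^2=q(c')$. Letting $c'\uparrow c$ gives the first inequality in (2).

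As $c\uparrow1$ the threshold tends to zero, so $1-q(c)=o(1-c)$. Also $\psi'(1)\le\mathbb Eg'(\zeta)^2<\infty$. Hence $\psi(q(c))>c$ for $c<1$ close to $1$, which gives the strict inequality.

**The lower bound.** Fix $j\ge2$ with $\hat g_j\ne0$, and let $e=\mathbb E\|T_j-S_j\|^2=O(1)$. By (6), it suffices to prove the bound (1) for $e$.

*Step 1: passing to independent coordinates.* We have $S_j=\sum_{k\le MN}\lambda_ku_k^{\otimes j}$, with $|\lambda_k|=O(\exp(N^{\gamma/3}))$ and unused terms set to zero. Round all $\lambda_k$ and $u_{ki}$ toward zero to multiples of $\exp(-2N^{\gamma/3})$. This changes $S_j$ by $o(1)$ and enlarges no support.

Let $X_i$ consist of $i$, $\bar z_i$ and the list of triples $(k,\lambda_k,u_{ki})$ with $u_{ki}\neq0$. The lists have average length at most $\alpha M$, and a triple needs $O(N^{\gamma/3})$ bits. So Lemma 1 applies with $J=j$ and constant $C$. Define
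$$z=z^1,\qquad y=z^2\circ\cdots\circ z^j,\qquad U_k=\sqrt M\,N^{j/2}\lambda_ku_{ki_1},\qquad V_k=\prod_{t=2}^ju_{ki_t}.$$
Here $U$ is read from $X^1$ and $V$ from $X^2,\dots,X^j$, so both are also defined under $\tilde\mu$. Put
$$\xi=M^{-1/2}\big(\langle z,y\rangle-\langle U,V\rangle\big).$$
Then $\mathbb E_\mu\xi^2=e+o(1)$.

For fixed $B$, the function $\min(\xi^2,B^2)$ is bounded and Lipschitz in $\xi$. Lemma 1 therefore gives $\mathbb E_{\tilde\mu}\min(\xi^2,B^2)\le e+o(1)$. The same holds for some $B=B_N\to\infty$ growing slowly enough. From now on we work under $\tilde\mu$, where
$$\mathbb E\big[\xi^2\mathbf 1_{|\xi|\le B}\big]\le e+o(1),\qquad p_0:=\mathbb P(|\xi|>B)=O(B^{-2}).\tag{9}$$

*Step 2: revealing the shared nodes.* Let $A$ and $A'$ be the sets of nodes listed in $X^1$ and $X^2$. Let $c_k=\mathbb P(k\in A\mid\Theta)$ and $r=|A\cap A'|$. Then
$$\mathbb E\sum_kc_k\le\alpha M,\qquad\mathbb Er=\mathbb E\sum_kc_k^2,\qquad\langle U,V\rangle=\sum_{k\in A\cap A'}U_kV_k.$$
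Conditionally on $\Theta$, generate $\Pi$ from $(A,A')$ as in Lemma 3. Its likelihood factorizes, so the $j$ pairs remain independent given $(\Theta,\Pi)$. Since $z^1$ and $z^2$ are independent given $\Theta$, data processing gives
$$\mathsf I(z^1;\Pi\mid\Theta)+\mathsf I(z^2;\Pi\mid\Theta)\le\mathsf I(A,A';\Pi\mid\Theta)\le\mathcal I:=\mathbb E\sum_k\iota(c_k).\tag{10}$$

*Step 3: accounting for the truncation.* Put $n=\lceil BM\rceil$. Given $(\Theta,\Pi)$, draw $n$ independent copies $(y_l,V_l)$ of $(y,V)$, independently of $(z,U)$. Let $\xi_l$ be the value of $\xi$ computed from $(z,U,y_l,V_l)$. By Step 2, it has the law of $\xi$.

Let $\mathcal G=\{l:|\xi_l|\le B\}$. By (9), $H(\mathcal G)\le nH_b(p_0)=o(M)$. Put $\Xi=(\Theta,\Pi,(y_l,V_l)_{l\le n},\mathcal G)$ and
$$\Sigma_1=\mathbb E[zz^\top\mid\Xi],\qquad\tilde\Sigma=\mathbb E[z^2z^{2\top}\mid\Theta,\Pi].$$
Let $\Sigma_2=\tilde\Sigma$ if $j=2$, and $\Sigma_2=\tilde\Sigma\circ I$ if $j\ge3$. Both $\Sigma_1$ and $\Sigma_2$ have expected trace $M$.

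The copies carry no information about $z$ given $(\Theta,\Pi)$. Hence, by (8),
$$\mathsf I(z;\Xi)\le\mathsf I(z^1;\Pi\mid\Theta)+o(M),\qquad\mathsf I(z^2;\Theta,\Pi)\le\mathsf I(z^2;\Pi\mid\Theta)+o(M).$$
The Gaussian maximum-entropy bound gives $-\mathbb E\ln\det\Sigma_1\le2\,\mathsf I(z;\Xi)$, and likewise for $\tilde\Sigma$. Hadamard's inequality gives $\det\Sigma_2\ge\det\tilde\Sigma$. With (10),
$$\mathcal J:=-\mathbb E\ln\det\Sigma_1-\mathbb E\ln\det\Sigma_2\le2\mathcal I+o(M).\tag{11}$$

Let $\mathbf Y$ have rows $y_l/\sqrt n$ for $l\in\mathcal G$, and let $\Gamma=\mathbf Y^\top\mathbf Y$. We claim that
$$\mathbb E\|\Gamma-\Sigma_2\|_1=o(M).\tag{12}$$
Hölder's inequality gives $\mathbb E|y|^4=O(M^2)$. There are three contributions to (12).

- Restoring the rows outside $\mathcal G$ costs at most $(p_0\,\mathbb E|y|^4)^{1/2}=o(M)$.
- Replacing the full empirical average by $\mathbb E[yy^\top\mid\Theta,\Pi]$ costs at most $(M\,\mathbb E|y|^4/n)^{1/2}=o(M)$, since $\|\cdot\|_1\le\sqrt M\|\cdot\|_F$.
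- This conditional mean equals $\Sigma_2$ for $j=2$, and $\tilde\Sigma\circ\Sigma_0^{\circ(j-2)}$ for $j\ge3$. In the latter case put $\omega=\|\Sigma_0^{\circ(j-2)}-I\|_{\rm op}$. By the Schur product theorem, the difference from $\Sigma_2$ lies between $-\omega\Sigma_2$ and $\omega\Sigma_2$. Its trace norm is thus at most $\omega\operatorname{tr}\Sigma_2$, which has mean $o(M)$ by (4), (7) and Cauchy–Schwarz.

*Step 4: the rank bound.* The vector $(\langle U,V_l\rangle)_{l\in\mathcal G}$ lies in the span of the $r$ vectors $(V_{lk})_{l\in\mathcal G}$, $k\in A\cap A'$. Let $P$ be the orthogonal projection onto this span, which is determined by $\Xi$. Then
$$\frac Mn\sum_{l\in\mathcal G}\xi_l^2\ge z^\top\Delta z,\qquad\text{where }\Delta=\Gamma-\mathbf Y^\top P\,\mathbf Y\succeq0.$$
Let $\Sigma'$ be $\Sigma_1$ with its eigenvalues capped at $2$. Taking expectations and using (9),
$$M(e+o(1))\ge\mathbb E\operatorname{tr}(\Delta\Sigma_1)\ge\mathbb E\big\|\Sigma'^{1/2}\Delta\,\Sigma'^{1/2}\big\|_1.$$
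Let $\Omega$ be the sum of the $d=(M-r)_+$ smallest eigenvalues of $\Sigma'^{1/2}\Sigma_2\Sigma'^{1/2}$. By the Eckart–Young–Mirsky theorem, $\Omega$ is the trace-norm distance from that matrix to the matrices of rank at most $r$. Since $\mathbf Y^\top P\,\mathbf Y$ has rank at most $r$ and $\|\Sigma'\|_{\rm op}\le2$, (12) gives
$$Me\ge\mathbb E\Omega-o(M).$$

*Step 5: the two bounds.* The first inequality of Lemma 4, together with (11) and (14), gives
$$Me\ge M-\mathbb E\sum_k\big(3c_k^2+4\iota(c_k)\big)-o(M)\ge(1-11\alpha)M-o(M).$$

For the second bound, let $\delta=1-\alpha$ and $\bar d=M-\mathbb Er$. Then
$$\mathbb Ed\ge\bar d\ge\delta M+\mathbb E\sum_kc_k(1-c_k).$$
Since $\mathbb E\sum_kc_k^2\le M$, (15) gives $\mathcal I\le(4+2\ln\frac1\delta)\,\bar d$. Apply the second inequality of Lemma 4 with $\lambda=10+4\ln\frac1\delta$. By (11),
$$Me\ge e^{-\lambda}\bar d-o(M)\ge\exp(-10)\,\delta^5M-o(M).\qquad∎$$

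### Proof of Theorem 3

Let $C$ be the index of the best student in $\mathcal H$. Apply Lemma 1 with $X_i=(i,\bar z_i)$. Then $H(\Theta)\le(\beta+o(1))MN$, and every $S_j$ is determined by $\Theta$. Put
$$\hat w_m=\mathbb E[w_m\mid\Theta],\qquad Q=(\langle\hat w_m,\hat w_n\rangle)_{m,n}.$$

*Step 1: the posterior mean factorizes.* We show that for $2\le j\le J$,
$$\mathbb E\Big\|\mathbb E[T_j\mid\Theta]-M^{-1/2}\sum_m\hat w_m^{\otimes j}\Big\|^2\to0.\tag{13}$$
The left side is the mean squared difference between the conditional means of $\tau$ given $(\Theta,i_1,\dots,i_j)$ under $\mu$ and under $\tilde\mu$.

Let $\chi$ clip to $[-B,B]$, with $B$ fixed. The conditioning variables have the same law under $\mu$ and $\tilde\mu$. By Lemma 1, the two conditional means of $\chi(\tau)$ therefore differ by $o(1)$ in $L^2$.

It remains to control the clipping. Under $\mu$ and given distinct indices, $\tau$ is a normalized sum of i.i.d. centered variables, with second moment $1$ and fourth moment at most $3^j$. Hence $\mathbb E\chi(\tau)^2\ge1-3^j/B^2-o(1)$ under $\mu$, and by Lemma 1 also under $\tilde\mu$. Both
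$$\mathbb E_\mu\tau^2=\mathbb E\|T_j\|^2\qquad\text{and}\qquad\mathbb E_{\tilde\mu}\tau^2=M^{-1}\,\mathbb E\,\mathbf 1^\top\Sigma_0^{\circ j}\mathbf 1$$
tend to $1$. Since $(\tau-\chi(\tau))^2\le\tau^2-\chi(\tau)^2$, the mean squared clipping error is at most $3^j/B^2+o(1)$ under both laws. Letting $B\to\infty$ proves (13).

By (13) and (5),
$$\mathbb E\|T_j-S_j\|^2\ge\mathbb E\|T_j\|^2-\mathbb E\big\|\mathbb E[T_j\mid\Theta]\big\|^2\ge1-M^{-1}\,\mathbb E\operatorname{tr}Q^j-o(1).$$

*Step 2: the cost of overlap.* The average of $\operatorname{Cov}(z_i\mid\Theta)$ over $i$ is $\Sigma_0-Q$. By (8), the Gaussian maximum-entropy bound and concavity of $\ln\det$,
$$H(\Theta)\ge-\tfrac N2\,\mathbb E\ln\det(\Sigma_0-Q).$$
Let $\sigma=\max(1,\|\Sigma_0\|_{\rm op})$, which tends to $1$ in every $L^k$ by (7). Write the eigenvalues of $Q/\sigma$ as $1-e^{-2R_m}$ with $R_m\ge0$. Since $\Sigma_0-Q\preceq\sigma I-Q$,
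$$M^{-1}\,\mathbb E\sum_mR_m\le\beta+o(1).$$
The function $\Psi$ is concave, nondecreasing and continuous at $\beta$. Therefore
$$\frac1M\sum_{j=2}^J\hat g_j^2\,\mathbb E\operatorname{tr}Q^j\le\frac1M\,\mathbb E\sum_m\psi(1-e^{-2R_m})+\mathbb E(\sigma^J-1)\le\Psi(\beta)+o(1).$$
Combining this with Step 1 and (6) proves the theorem. ∎

### Proof of Theorem 4

**(a)** Order the nodes topologically, with the output last, and list the edges by their heads. An edge is described by its tail, its weight, the activation of its head, and one bit marking the last edge into that head. The number of networks is thus at most
$$(s+1)\big(2|F|^2(N+1+s)\big)^s.$$
Its logarithm is at most $(\beta+o(1))MN$, so Theorem 3 applies.

**(b)** Let $L=\ln N$, and let $p$ be the power of two in $[L^4,2L^4)$. We first encode a group of $K\le M$ rows of $Z$ at a fixed rate $R>0$, where $p$ divides $K$.

*Encoding.* Split these rows into $p\times p$ blocks, setting fewer than $p$ leftover columns to zero. Index the coordinates of $\mathbb R^p$ by binary vectors $v$ of length $\log_2p$. Let $\mathcal O$ consist of the $2p^2$ signed permutation matrices
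$$e_v\mapsto\pm(-1)^{v\cdot v_1}e_{v+v_2}.$$
For $O$ uniform in $\mathcal O$, we have $\mathbb EO=0$ and $\mathbb E\,OXO^\top=(\operatorname{tr}X/p)\,I$ for every $X$. Indeed, averaging over $v_1$ removes the off-diagonal entries, and averaging over $v_2$ equalizes the diagonal.

Take $\Phi$ from Lemma 5. Replace each block $Y$ by $\hat Y=O\,\Phi(O^\top Y)$, with an independent $O$ for each block, and call the result $\hat Z$. Since $O^\top Y$ is standard Gaussian and independent of $O$,
$$\mathbb E\hat Y=0,\qquad\mathbb E\hat YY^\top=p\kappa_1I,\qquad\mathbb E\hat Y\hat Y^\top=p\kappa_2I,$$
where $\kappa_1=\mathbb E\langle\Phi(Y),Y\rangle/p^2$ and $\kappa_2=\mathbb E\|\Phi(Y)\|_F^2/p^2$.

Put $\rho=\kappa_1/\sqrt{\kappa_2}$. Cauchy–Schwarz and Lemma 5 give
$$1\ge\rho^2\ge2\kappa_1-\kappa_2\ge1-e^{-2R}-o(1).$$
In particular, $\kappa_1$ and $\kappa_2\ge\kappa_1^2$ are positive and bounded away from zero. Let $u_k$ be the $k$-th row of $\hat Z/\sqrt{\kappa_2N}$.

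Each overlap $\langle u_k,u_l\rangle$ or $\langle u_k,w_m\rangle$ is a sum of independent contributions from the column blocks. Since $\|\Phi\|_F\le5p$, its variance is $L^{O(1)}/N$. Its mean is $\delta_{kl}$ or $\rho\,\delta_{km}$ respectively, up to $O(p/N)$, because distinct blocks are independent and centered. So the hypotheses of Lemma 2 hold. For the same reason they hold jointly for two disjoint groups encoded at different rates.

*The network.* We compute all $u_k\cdot x$ with two linear hidden layers.

- For each column block and each $b\in\mathcal B$, a first-layer node computes the inner product of $b$ with that block of inputs.
- For each row block and each $(O,a)\in\mathcal O\times\mathcal A$, a second-layer node feeds the $p$ nodes of that row block with weights $Oa/\sqrt{\kappa_2N}$.
- A dictionary term $c\,(Oa)b^\top$ is a single edge of weight $c$ between the two layers.
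- An exceptional term uses two new nodes and $2p+1$ edges.

Unused nodes are deleted. The third hidden layer applies $g_\rho$ from Lemma 2, and the output weights are $M^{-1/2}$. All weights come from a fixed list of size $L^{O(1)}$. Using $t=O(p^2/L)$, the edge counts are as follows.

| Edges | Count |
|---|---|
| Dictionary terms | $(KN/p^2)\,t\le RKN/\ln(MN)$ |
| Into the first layer | at most $Nt\lceil M/L^9\rceil=O(MN/L^2)$ |
| Out of the second layer | at most $2p^2Mt\lceil N/L^{17}\rceil=O(MN/L^2)$ |
| Exceptional terms and output | $O(MN\ln L/L^2)$ |

The total is $RKN/\ln(MN)+o(s)$.

*Choice of rates.* By the definition and continuity of $\Psi$, there are $\theta\in[0,1]$ and $R_1,R_2\ge0$ with $\theta R_1+(1-\theta)R_2<\beta$ and
$$\theta\,\psi(1-e^{-2R_1})+(1-\theta)\,\psi(1-e^{-2R_2})\ge\Psi(\beta)-\eta.$$
Encode $p\lfloor\theta M/p\rfloor$ rows at rate $R_1$ and $p\lfloor(1-\theta)M/p\rfloor$ other rows at rate $R_2$. A group with rate zero is discarded. For large $N$ the network has at most $s$ edges. Since $p=o(M)$, Lemma 2 gives the claimed GE.

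**(c)** Use $p\times1$ blocks and the vector version of Lemma 5. The first layer disappears, because a term $c\,Oa$ is now one edge from an input to the node $(O,a)$. There are at most $RKN/L$ such edges and $o(MN/L)$ others. The rest of the proof is unchanged, with $\kappa_1,\kappa_2$ normalized by $p$ in place of $p^2$. ∎

## Appendix D: Proof of Lemmas

For $\rho\in[0,1]$, let $g_\rho(t)=\mathbb E\,g(\rho t+\sqrt{1-\rho^2}\,\zeta)$. Its Hermite coefficients are $\rho^j\hat g_j$. For the erf teacher, $g_\rho$ is again an erf with a different gain.

**Lemma 2.** *Let $K\le M$ and $\rho_1,\dots,\rho_K\in[0,1]$. Suppose random vectors $u_1,\dots,u_K$ satisfy, uniformly in $k,l,m$,*
$$\mathbb E(\langle u_k,u_l\rangle-\delta_{kl})^2+\mathbb E(\langle u_k,w_m\rangle-\rho_k\delta_{km})^2=o(1/M).$$
*Then $h=M^{-1/2}\sum_kg_{\rho_k}(u_k\cdot x)$ satisfies*
$$\epsilon(h)=1-M^{-1}\sum_k\psi(\rho_k^2)+o(1)\quad\text{in probability}.$$

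*Proof.* The overlaps $\langle w_m,w_n\rangle$ obey the same type of bound. By Markov's inequality, with probability $1-o(1)$ all diagonal deviations are uniformly $o(1)$, and the squared off-diagonal overlaps sum to $o(M)$. By (3), the cross terms between different indices then contribute $o(1)$ to $\epsilon(h)$.

For unit vectors with $\langle u,w\rangle=\rho$,
$$\|g(w\cdot x)-g_\rho(u\cdot x)\|_*^2=\sum_{j\ge2}\hat g_j^2(1-\rho^{2j})=1-\psi(\rho^2).$$
The functions $g_\rho$ are uniformly Lipschitz, so $o(1)$ changes in the lengths and the overlap change this value by $o(1)$, uniformly in $\rho$. Each of the $M-K$ omitted nodes contributes $1+o(1)$. Summing and dividing by $M$ proves the lemma. ∎

**Lemma 3.** *Let $A,A'$ be independent random subsets of a finite set, each containing $k$ with probability $c_k$. Put $\iota(c)=2c(1-c)+H_b(c^2)$. From $(A,A')$ and fresh randomness one can generate a variable $\Pi$ such that:*

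- *$\Pi$ determines $A\cap A'$;*
- *the likelihood of $\Pi$ is a function of $(\Pi,A)$ times a function of $(\Pi,A')$;*
- *$\mathsf I(A,A';\Pi)\le\sum_k\iota(c_k)$.*

*Moreover, for $c\in[0,1]$ and $\delta\in(0,1]$,*
$$3c^2+4\iota(c)\le11c,\tag{14}$$
$$\iota(c)\le\big(4+2\ln\tfrac1\delta\big)\,c(1-c)+\delta c^2.\tag{15}$$

*Proof.* For each $k$, give each of the two sets an independent clock. It rings at an $\mathrm{Exp}(1)$ time if the set omits $k$, and never otherwise. Let $\Pi_k$ record the time and owner of the first ring, or $\infty$ if there is none. Put $\Pi=(\Pi_k)_k$.

The outcome $\infty$ has probability $\mathbf 1_{k\in A}\mathbf 1_{k\in A'}$. The outcome "$A$ rings first, at time $t$" has density $\mathbf 1_{k\notin A}\,e^{-t}\cdot e^{-t\mathbf 1_{k\notin A'}}$, and symmetrically for $A'$. This proves the first two properties.

Let $\nu$ be the law of $\Pi_k$ when both sets omit $k$. When exactly one set omits $k$, the law of $\Pi_k$ has relative entropy $\int_0^\infty te^{-t}dt=1$ with respect to $\nu$. Mutual information is at most the expected relative entropy to any reference law. Take the product of the laws $c_k^2\delta_\infty+(1-c_k^2)\nu$. The $\Pi_k$ are independent given $(A,A')$, and coordinate $k$ contributes exactly $H_b(c_k^2)+2c_k(1-c_k)$.

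For (14), use $H_b(x)\le x+x\ln(1/x)$ to get
$$3c^2+4\iota(c)\le8c+8c^2\ln\tfrac1c\le(8+8/e)\,c\le11c.$$

For (15), put $x=c^2$ and $y=1-x$. Then $x\ln(1/x)\le2c(1-c)$ and $xy\le2c(1-c)$. The inequality $y\ln(1/y)\le x$ implies
$$y\ln\tfrac1y\le xy\ln\tfrac ey\le x\big(y\ln\tfrac1\delta+\delta\big).$$
Adding these bounds gives (15). ∎

**Lemma 4.** *Let $\Sigma_1,\Sigma_2$ be random positive definite $M\times M$ matrices with expected trace $M$, and let $\mathcal J=-\mathbb E\ln\det\Sigma_1-\mathbb E\ln\det\Sigma_2<\infty$. Let $r\ge0$ be a random integer and $d=(M-r)_+$. Let $\Sigma'$ be $\Sigma_1$ with eigenvalues capped at $2$, and let $\Omega$ be the sum of the $d$ smallest eigenvalues of $\Sigma'^{1/2}\Sigma_2\Sigma'^{1/2}$. Then, for every $\lambda\ge0$,*
$$\mathbb E\Omega\ge M-3\,\mathbb Er-2\mathcal J,\qquad\mathbb E\Omega\ge e^{-\lambda}\big((\lambda-1)\,\mathbb Ed-\mathcal J\big).$$

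*Proof.* Call the $d$ smallest eigenvalues of each $\Sigma_t$ *low* and the others *high*. Put $\Lambda=-\sum\ln\min(\nu,2)$, summed over the low eigenvalues $\nu$ of both matrices.

The product of the $d$ smallest eigenvalues of $\Sigma'^{1/2}\Sigma_2\Sigma'^{1/2}$ is at least $e^{-\Lambda}$. This follows from submultiplicativity of the operator norm, applied to the $d$-th exterior powers of the inverses. The AM–GM inequality and the tangent line of the exponential give
$$\Omega\ge d\,e^{-\Lambda/d}\ge e^{-\lambda}\big((1+\lambda)d-\Lambda\big).\tag{16}$$
The outer inequality also holds when $d=0$.

Let $\phi(\nu)=\nu-1-\ln\nu\ge0$. By the trace assumption, the sum of $\phi$ over all eigenvalues of both matrices has mean $\mathcal J$. Since $-\ln\min(\nu,2)\le\phi(\nu)+1$, we get $\mathbb E\Lambda\le\mathcal J+2\,\mathbb Ed$. With (16), this is the second inequality.

For the first, write
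$$\Lambda=-\ln\det\Sigma_1-\ln\det\Sigma_2+\sum_{\rm high}\ln\nu+\sum_{\rm low}\big(\ln\tfrac\nu2\big)_+.$$
We have $\ln\nu\le\phi(\nu)+\ln2$, because $\max_\nu(2\ln\nu-\nu+1)=2\ln2-1$. There are at most $2r$ high eigenvalues. Hence $\mathbb E\Lambda\le2\mathcal J+2\,\mathbb Er$. Now use (16) with $\lambda=0$ and $d\ge M-r$. ∎

**Lemma 5.** *Let $L=\ln N$, $L^4\le p<2L^4$ and $L^9\le M\le N$. Fix $R>0$ and put $t=\lfloor Rp^2/\ln(MN)\rfloor$. There are sets $\mathcal A,\mathcal B\subset\mathbb R^p$, of sizes at most $t\lceil N/L^{17}\rceil$ and $t\lceil M/L^9\rceil$, and a map $\Phi$ on $p\times p$ matrices such that, for large $N$:*

1. *$\Phi(Y)$ is a sum of at most $t$ dictionary terms $c\,ab^\top$ with $a\in\mathcal A$ and $b\in\mathcal B$, and at most $\lceil L^2\ln L\rceil$ exceptional terms $c\,ab^\top$.*
2. *All coefficients and vector entries lie in $p^{-4}\mathbb Z\cap[-2p,2p]$, and $\|\Phi(Y)\|_F\le5p$.*
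3. *For standard Gaussian $Y$, $\ \mathbb E\|Y-\Phi(Y)\|_F^2\le(e^{-2R}+o(1))\,p^2$.*

*The same holds for vectors $Y\in\mathbb R^p$, with $t=\lfloor Rp/L\rfloor$, terms $c\,a$, no exceptional terms, and error $(e^{-2R}+o(1))\,p$.*

*Proof.* If $\|Y\|_F>2p$, output zero. This contributes $o(p^2)$ to the mean squared error. Otherwise start from the residual $W=Y$ and run $t$ stages, each with two parts.

(i) While $\|W\|_{\rm op}>\|W\|_F/L$, subtract the top singular component of $W$ as an exceptional term. Stop the whole procedure once $\lceil L^2\ln L\rceil$ exceptional terms have been used.

(ii) Draw $n_A=\lceil N/L^{17}\rceil$ fresh standard Gaussian vectors $a$ and $n_B=\lceil M/L^9\rceil$ fresh standard Gaussian vectors $b$. Choose the pair maximizing $a^\top Wb$, and subtract from $W$ its orthogonal projection on $ab^\top$.

No step increases $\|W\|_F$. Each exceptional term multiplies $\|W\|_F^2$ by at most $1-L^{-2}$. So an early stop leaves $\|W\|_F^2\le\|Y\|_F^2/L$.

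Consider part (ii), conditionally on the past. Rescale so that $\|W\|_F=1$ and $\|W\|_{\rm op}\le1/L$. The map $b\mapsto|Wb|$ is $L^{-1}$-Lipschitz. By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$|Wb|=1+o(1),\qquad|W(b-b')|=\sqrt2+o(1)$$
for all drawn $b$ and all drawn $b'\ne b$.

Given such vectors $b$, the $n_An_B$ variables $a^\top Wb$ are jointly Gaussian and centered. Their variances are $1+o(1)$ and their pairwise $L^2$ distances are $\sqrt2+o(1)$. The Sudakov–Fernique comparison with independent Gaussians, followed by concentration of the maximum, gives
$$\max_{a,b}a^\top Wb\ge(1-o(1))\sqrt{2\ln(n_An_B)}=(1-o(1))\sqrt{2\ln(MN)}$$
with probability $1-o(1)$. With probability $1-o(1)$, all $|a|^2$ and $|b|^2$ are also $(1+o(1))p$. These estimates are uniform in $W$.

The projection removes $(a^\top Wb)^2/(|a|^2|b|^2)$ from $\|W\|_F^2$. So part (ii) multiplies $\|W\|_F^2$, in conditional expectation, by at most
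$$1-(2-o(1))\ln(MN)/p^2.$$
After $t$ stages, and allowing for an early stop,
$$\mathbb E\big[\|W\|_F^2\mid Y\big]\le(e^{-2R}+o(1))\,\|Y\|_F^2.$$

Average over $Y$, and fix a realization of the dictionaries that does at least as well as the average. Write every term with unit vectors $a,b$, so that $|c|\le2p$. Round all entries and coefficients toward zero to multiples of $p^{-4}$. There are at most $p^2$ terms, and each changes by at most $5p^{-5/2}$ in Frobenius norm. The total change is $o(1)$. The unrounded sum $Y-W$ has norm at most $4p$, so all three properties hold.

For vectors, use the cutoff $2\sqrt p$, omit part (i), and take $b=1$. The $n_A$ variables $a^\top W/|W|$ are then independent standard Gaussians. Each stage multiplies the expected squared residual by at most $1-(2-o(1))L/p$, and the rest of the argument is the same. ∎
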